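# A universal risk measure for robust Markov decision processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The known equivalences between robust and risk-sensitive Markov decision processes (MDPs) either cover special uncertainty sets or use risk measures that are tailored to the uncertainty and are not functions of the distribution of the cost. We construct one law-invariant convex risk measure that serves all uncertainty sets and penalties. The two MDPs have the same states, actions and nominal transition probabilities, and the uncertainty is carried by bounded noise in the costs. When the uncertain probabilities stay away from zero, iterating this risk measure gives exactly the values of any rectangular robust MDP. Applying it once to the cumulative cost does the same for arbitrarily coupled uncertainty. For rectangular uncertainty with probabilities that may vanish, a variant gives exactly the optimal actions. We also determine how sensitive to rare events such a risk measure must be. With $d\ge4$ successor states, the weight of an event of probability $t$ can be $O((\ln\ln(1/t))^{-\nu})$ if $\nu<2/(d-1)$, but not if $\nu>2/(d-1)$.

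## 1 Introduction

A robust MDP [10, 18] guards against a wrong model by evaluating each policy under the least favorable transition probabilities in an uncertainty set. A risk-sensitive MDP [9, 20] trusts its model and evaluates the resulting random cost with a risk measure. Osogami [19] proved that the two approaches agree in two cases. An iterated mixture of conditional tail expectations corresponds to the uncertainty set generated by a concave distortion of the nominal probabilities [19, Theorem 3]. Exponential utility corresponds to a Kullback-Leibler penalty [19, Theorems 4 and 5]. Both risk measures are *law-invariant*: they see only the distribution of the cost, so they express an attitude to risk that makes sense outside any particular MDP.

Convex duality extends these results to coherent risk measures [2, 20] (see also [7]). Zhang, Hu and Li [22] extend them to convex risk measures and general penalties. If one starts from a robust MDP, however, duality returns a separate functional for each state and action, and these functionals are generally not law-invariant. Law invariance forces the penalty to satisfy a data processing inequality [14], which excludes even simple uncertainty sets. When the uncertainty is coupled across states [15, 21], representations are known for special budgets, such as the one corresponding to the conditional tail expectation of the cumulative cost [4, 17].

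We ask whether a single attitude to risk can account for all robust MDPs. The answer is positive once the immediate cost may have a random component whose distribution depends on the transition. To our knowledge, no such representation was known even with a law-invariant risk measure chosen for the given MDP.

We make three contributions. First, we construct a law-invariant convex risk measure $\rho^\star$, independent of any MDP, whose iteration represents every rectangular robust MDP. If the horizon, the number of successors, the costs and the inverse probabilities are bounded in advance, a coherent risk measure suffices. See Section 2.

Second, the same $\rho^\star$, applied once to the cumulative cost, represents robust MDPs with arbitrary coupling across states and epochs. See Section 3.

Third, we show that the main features of the representation are necessary, and we find the critical exponent $2/(d-1)$ for the sensitivity to rare events. See Section 4.

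## 2 Risk-sensitive representations of rectangular uncertainty

We consider $N$ decision epochs, disjoint finite state sets $\mathcal S_0,\dots,\mathcal S_N$, finite action sets, nominal transition probabilities $p_0(\cdot|s,a)$, and costs with $|c(s,a)|\le\bar c$.

A robust MDP assigns to each $s\in\mathcal S_n$ and action $a$ a nonempty set $\mathcal U_{s,a}$ of distributions on $\mathcal S_{n+1}$ and a penalty $D_{s,a}:\mathcal U_{s,a}\to[0,\infty)$ with infimum zero. Neither needs to be convex. The value of a policy $\pi$ is zero on $\mathcal S_N$ and satisfies, with $a=\pi(s)$,
$$V^\pi(s)=c(s,a)+\sigma_{s,a}(V^\pi),\qquad \sigma_{s,a}(v)\equiv\sup_{q\in\mathcal U_{s,a}}\{q\cdot v-D_{s,a}(q)\}.\tag{1}$$
The uncertain cost distributions of [19] are included by taking $c(s,a)$ to be the worst penalized mean cost.

We call the robust MDP *regular* if there is $\delta>0$ such that every $q\in\mathcal U_{s,a}$ has the same support as $p_0(\cdot|s,a)$ and both are at least $\delta$ on that support. A Kullback-Leibler penalty can be treated as regular, because for bounded $v$ the maximizers in (1) have this property.

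All random variables are defined on a standard atomless probability space and are bounded unless stated otherwise. From now on, a *risk measure* is a real functional $\rho$ that is law-invariant, monotone and convex, with $\rho[0]=0$ and $\rho[X+b]=\rho[X]+b$ for constants $b$. It is *coherent* if it is also positively homogeneous.

Let $X^\downarrow$ be the nonincreasing rearrangement of $X$ on $(0,1)$. A *spectrum* is a nonincreasing probability density $w$ on $(0,1)$. It defines the coherent risk measure
$$\langle w,X\rangle\equiv\int_0^1w(u)X^\downarrow(u)\,du$$
[1, 13]. These spectral risk measures are the ones iterated in [19, Theorem 3], with distortion $g(t)=\int_0^tw$.

A *noise* assigns a distribution on $\mathbb R$ to each transition $(s,a,s')$. When the transition occurs, a fresh sample $Z$ from that distribution is added to the cost. The risk-sensitive value of $\pi$ is zero on $\mathcal S_N$ and satisfies
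$$W^\pi(s)=\rho\big[c(s,a)+Z+W^\pi(S')\big],\qquad a=\pi(s),\quad S'\sim p_0(\cdot|s,a).\tag{2}$$
Optimal values and actions are obtained by minimizing over $a$ in (1) and (2). To match the two recursions, we need a noise with
$$\rho[Z+v(S')]=\sigma(v)\qquad\text{whenever }\|v\|_\infty\le\bar v,\tag{3}$$
where $\bar v$ bounds the values and the indices $s,a$ are suppressed.

### 2.1 Special case of separable penalties

The effect of noise is easiest to see for the conditional tail expectation, $\mathsf{CTE}_\alpha[X]\equiv\alpha^{-1}\int_0^\alpha X^\downarrow$. Let $p_j>0$ be the nominal probability of successor $j$. The following observation adapts a correspondence between marginal noise distributions and separable regularizers that is known in discrete choice [5, 16].

**Proposition 1.** *As $Z$ ranges over integrable noises, the functions $v\mapsto\mathsf{CTE}_\alpha[Z+v(S')]$ are exactly those of the form*
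$$\max\Big\{q\cdot v-\sum_jD_j(q_j)\ :\ 0\le q_j\le p_j/\alpha,\ \sum_jq_j=1\Big\},$$
*where each $D_j$ is continuous and convex on $[0,p_j/\alpha]$ and $D_j(0)=0$.*

*Proof.* $\mathsf{CTE}_\alpha[X]$ is the maximum of $\mathsf E[\xi X]$ over densities $0\le\xi\le1/\alpha$. Let $z_j$ be the nonincreasing rearrangement of $Z$ given $S'=j$. Maximizing first over the densities that give mass $q_j$ to each event $\{S'=j\}$ yields the formula with
$$D_j(x)=-\frac{p_j}{\alpha}\int_0^{\alpha x/p_j}z_j(u)\,du.$$
Conversely, given $D_j$, the function $z_j(u)=-D_j'(p_ju/\alpha)$ is nonincreasing and integrable. $\square$

For example, the shifted exponential noise $z_j(u)=-\gamma^{-1}(1+\ln(u/\alpha))$ with $\gamma>0$ gives the penalty $\gamma^{-1}\mathrm{KL}(q\|p)$. The constraint $q\le p/\alpha$ can be dropped when $e^{2\gamma\bar v}\le1/\alpha$. Thus noise turns the risk measure of [19, Theorem 1] into that of [19, Theorem 4].

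### 2.2 General case of arbitrary sets and penalties

Section 4 shows that no spectral risk measure reaches all uncertainty sets in this way. Our main result is that another risk measure does.

**Theorem 1.** *There is a risk measure $\rho^\star$ with the following property. For every regular robust MDP and every $\bar c$, there is a bounded noise such that the risk-sensitive MDP (2) with $\rho=\rho^\star$ satisfies*
$$W^\pi(s)=V^\pi(s)$$
*for all states $s$, all policies $\pi$, and all costs with $|c|\le\bar c$. If $N$, $\bar c$, $\delta$ and a bound $d$ on the number of successors are fixed, then one coherent risk measure has this property for all robust MDPs with these parameters.*

The noise depends on neither $\pi$ nor $c$. We prove Theorem 1 in Section 2.3.

In [19], two MDPs on a common state space are called equivalent when their optimal actions agree for all values of the parameters. If only the optimal actions must agree, regularity can be dropped.

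**Theorem 2.** *Consider any robust MDP (1), any $\bar c$ and $\varepsilon\in(0,1)$, and any $p_0$ such that $p_0(\cdot|s,a)$ is positive on $\mathcal S_{n+1}$ for $s\in\mathcal S_n$. There is a bounded noise such that, for all $|c|\le\bar c$, the risk-sensitive MDP with $\rho^\star$, $p_0$ and cost $(1-\varepsilon)^{-n}c(s,a)+Z$ at epoch $n$ has the same optimal actions as the robust MDP at every state.*

*Proof.* Let $u$ be uniform on $\mathcal S_{n+1}$. Replace each $q\in\mathcal U_{s,a}$ by $(1-\varepsilon)q+\varepsilon u$, with penalty $(1-\varepsilon)^{-n}D_{s,a}(q)$. The new robust MDP is regular. For any constant $k$, its one-step function $\sigma'$ satisfies
$$\sigma'_{s,a}\big((1-\varepsilon)^{-n-1}v+k\big)=(1-\varepsilon)^{-n}\sigma_{s,a}(v)+\varepsilon(1-\varepsilon)^{-n-1}u\cdot v+k.$$
The last two terms do not depend on $(s,a)$. By backward induction, with the rescaled costs, the new optimal action values at epoch $n$ are $(1-\varepsilon)^{-n}$ times the original ones plus a common constant. Now apply Theorem 1 with cost bound $(1-\varepsilon)^{-N}\bar c$. $\square$

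### 2.3 Construction of the risk measure

We build $\rho^\star$ as a supremum over spectra, each intended for one distribution in one uncertainty set. The difficulty is to prevent a spectrum intended for one uncertainty set from raising the value on the noise of another. There is a continuum of uncertainty sets, so a mismatch must cause a loss at least proportional to the distance between the sets. The first lemma achieves this with bounded noise.

The *entropy* of a pseudometric space at scale $r$ is the logarithm of the least number of balls of radius $r$ that cover it.

**Lemma 1.** *Let $(\Theta,\Delta)$ be a totally bounded pseudometric space of diameter at most one. There are nonincreasing functions $y_\theta:(0,1)\to[0,240]$ and spectra $h_\theta$, for $\theta\in\Theta$, such that:*

*(a) $\bar y\equiv\int_0^1y_\theta$ does not depend on $\theta$.*

*(b) $\int_0^1h_\eta\,(y_\eta-y_\theta)\ge\Delta(\eta,\theta)$ for all $\eta,\theta$.*

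*(c) $\psi(t)\equiv\sup_\theta\int_0^th_\theta$ tends to zero as $t\to0$. If the entropy of $\Theta$ is $O(r^{-k})$ with $k>0$, then $\psi(t)=O((\ln\ln(1/t))^{-\nu})$ for every $\nu<1/k$.*

*Proof.* For each $n\ge1$, partition $\Theta$ into the least possible number $K_n$ of cells of diameter at most $2^{-n}$. Let $i_n(\theta)\in\{1,\dots,K_n\}$ be the index of the cell containing $\theta$. Put
$$T_1=1,\qquad T_{n+1}=4^{-2K_n}T_n,\qquad \alpha_{n,i}=4^{-i}T_n,\qquad\beta_{n,i}=4^{i-2K_n-1}T_n.$$
For all indices $i,j$, we have $T_{n+1}\le\beta_{n,i}\le\alpha_{n,j}/4$ and $\alpha_{n,j}\le T_n/4$. Writing $\chi_t$ for the indicator of $(0,t)$, define
$$f_{n,i}=\chi_{\alpha_{n,i}}+\chi_{\beta_{n,i}}+\chi_{T_n-\alpha_{n,i}-\beta_{n,i}},\qquad e_{n,i}=\frac12\left(\frac{\chi_{\alpha_{n,i}}}{\alpha_{n,i}}+\frac{\chi_{\beta_{n,i}}}{\beta_{n,i}}\right),$$
$$y_\theta=\sum_{n\ge1}\frac{48}{n^2}\,f_{n,i_n(\theta)},\qquad h_\theta=\sum_{n\ge1}\frac{n^22^{-n}}{6}\,e_{n,i_n(\theta)}.$$
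Then $0\le y_\theta\le24\pi^2<240$. Each $h_\theta$ is a spectrum because $\sum_n n^22^{-n}=6$. Since $\int f_{n,i}=T_n$, (a) holds.

For (b), note that $f_{n,j}-f_{n,i}$ has integral zero and vanishes outside $[T_{n+1},T_n)$. Every $e_{l,\cdot}$ with $l\ne n$ is constant on this interval. Hence only products of terms with the same $n$ contribute to the integral in (b). Using $\int\chi_s\chi_t/t=\min\{1,s/t\}$, we get
$$2\int e_{n,j}f_{n,i}=4+4^{-|i-j|}+\beta_{n,i}/\alpha_{n,j}.$$
This is at least $5$ when $i=j$ and at most $9/2$ otherwise. Level $n$ therefore contributes zero if $i_n(\eta)=i_n(\theta)$, and otherwise contributes at least
$$\frac{48}{n^2}\cdot\frac{n^22^{-n}}6\cdot\frac14=2^{1-n}.$$
If $n$ is the first level at which the indices differ, then $\Delta(\eta,\theta)\le2^{1-n}$. If they never differ, then $\Delta(\eta,\theta)=0$. This proves (b).

For (c), we have $e_{l,\cdot}\le1/T_{n+1}$ for $l\le n$. Thus, for $t\le t_n\equiv2^{-n}T_{n+1}$,
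$$\psi(t)\le2^{-n}+\sum_{l>n}l^22^{-l}=O(n^22^{-n}).$$
Under the entropy bound, $\ln K_n=O(2^{nk})$. So $\ln\ln(1/t)=O(2^{nk})$ for $t_{n+1}<t\le t_n$, which gives the stated rate. $\square$

We next attach the functions to be represented. For use in Section 3, we treat several functions at once.

A *frame* is an integer $m\ge2$ together with a nonempty family $\mathcal A$ of nonempty subsets of $\{1,\dots,m\}$, none of which contains another. A *pattern* $\theta$ on the frame assigns to each $A\in\mathcal A$ a nonempty set $Q^\theta_A$ of pairs $(q,b)$. Here $q$ is a probability vector on $A$ with entries at least $1/m$, and $|b|\le m$. Put
$$F^\theta_A(v)\equiv\sup_{(q,b)\in Q^\theta_A}\{q\cdot v-b\},\qquad v\in[-m,m]^A,$$
so that $|F_A^\theta|\le2m$.

Suppose that numbers $\tau,\Gamma$ and random variables $Y_\theta$ are given. We call $X$ a *$(\theta,A,v)$-ladder of depth $H$* if there are disjoint events $E_k$, $k\in A$, such that:

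- $\Pr(E_k)=\tau^k$;
- given $E_k$, the variable $X$ is distributed as $v_k+\Gamma k+Y_\theta$;
- $X\le-H$ outside these events.

**Lemma 2.** *For every frame there are positive constants $\Gamma,L,\kappa$ such that, for each $0<\tau\le1/(120m^2)$, there are random variables $Y_\theta\in[0,L]$ and a coherent risk measure $\rho$ with the following properties.*

*(a) Every $(\theta,A,v)$-ladder $X$ of depth zero satisfies $X\le L$ and $\rho[X]=\kappa+F^\theta_A(v)$.*

*(b) $\rho[1_E]\to0$ as $t=\Pr(E)\to0$. If all sets in $\mathcal A$ have at most $d$ elements, where $d\ge2$, then $\rho[1_E]=O((\ln\ln(1/t))^{-\nu})$ for every $\nu<2/(d-1)$.*

*Proof.* Let $\Theta$ be the set of all patterns, with
$$\Delta(\eta,\theta)=\frac1{4m}\max_{A\in\mathcal A}\|F_A^\eta-F_A^\theta\|_\infty\le1.$$
Bronshtein's theorem [3] states that the convex functions on a $k$-dimensional cube, with given positive bounds on their values and Lipschitz constants, have entropy of exact order $r^{-k/2}$ in the supremum norm. The formula for $F_A^\theta$ defines a convex $1$-Lipschitz function on $\mathbb R^A$ that commutes with adding a constant to all coordinates. We may therefore fix one coordinate at zero and let the others range over $[-2m,2m]$. It follows that $\Theta$ has entropy $O(r^{-(d-1)/2})$, with $d$ as in (b). Take $y_\theta$ and $h_\theta$ from Lemma 1, and set
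$$\lambda=\frac1{120m^2},\quad\Lambda=\frac{4m}\lambda,\quad R=m+240\Lambda,\quad\Gamma=4m(R+3m),$$
$$L=10m\Gamma,\quad\kappa=4m\Gamma+(1-\lambda)\Lambda\bar y.$$

*The ladders.* Let $Y_\theta=8m\Gamma J+\Lambda y_\theta(U)$, where $U$ is uniform on $(0,1)$ and $J$ is an independent Bernoulli variable with mean $\tau^m/(1+\tau^m)$. Define $2m$ rungs with heights and probabilities
$$\ell_k=\Gamma k,\quad\ell_{m+k}=\Gamma(k+8m)\quad(1\le k\le m),\qquad r_i=\frac{\tau^i}{1+\tau^m}\quad(1\le i\le2m).$$
Write $\hat A=A\cup(m+A)$ and $v_{m+k}=v_k$.

A $(\theta,A,v)$-ladder $X$ of depth zero lies on rung $i\in\hat A$ with probability $r_i$, and is there distributed as $\ell_i+v_i+\Lambda y_\theta(U)$. These values belong to $[\ell_i-m,\ell_i+R]$. Since $\Gamma>R+m$, the ranges of different rungs are disjoint and lie in $(0,L]$.

Starting from zero, lay out consecutive intervals $I^A_i$ of length $r_i$, for $i\in\hat A$ in decreasing order. On $I_i^A$, the function $X^\downarrow$ equals $\ell_i+v_i+\Lambda y_\theta$, with the argument of $y_\theta$ rescaled to that interval.

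*The spectra.* Fix a pattern $\eta$, a set $B\in\mathcal A$, and $(q,b)\in Q^\eta_B$. For $k\in B$, put $\mu_k=(1-x)q_k$ and $\mu_{m+k}=xq_k$, where $x$ is determined by
$$\sum_{i\in\hat B}\mu_i\ell_i=4m\Gamma-b-4m\int h_\eta y_\eta.\tag{4}$$
The left side is $\Gamma\sum_kq_kk+8m\Gamma x$. Since $1\le\sum_kq_kk\le m$ and $|b+4m\int h_\eta y_\eta|\le961m\le\Gamma$, we get $1/4\le x\le1/2$.

Let $i^*=\max\hat B$. Put $\mu'_{i^*}=\mu_{i^*}-\lambda$ and $\mu'_i=\mu_i$ for the other $i$. With $h_\eta$ extended by zero, define
$$w(u)=\sum_{i\in\hat B}\frac{\mu_i'}{r_i}1_{I_i^B}(u)+\frac\lambda{r_{i^*}}\,h_\eta\Big(\frac u{r_{i^*}}\Big).\tag{5}$$
This function has integral one. We have $\mu_i'\ge1/(8m)\ge\tau$, so $\mu'_i/r_i\ge1/r_{i-1}\ge\mu_j'/r_j$ for $j<i$. Hence $w$ is a spectrum. Let $\rho[X]$ be the supremum of $\langle w,X\rangle$ over all choices of $(\eta,B,q,b)$. This is a coherent risk measure.

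We now evaluate each spectrum (5) on a $(\theta,A,v)$-ladder $X$.

*Case $B=A$.* The description of $X^\downarrow$, Lemma 1(a) and (4) give
$$\begin{aligned}\langle w,X\rangle&=\sum_{i\in\hat A}\mu_i(\ell_i+v_i)+(1-\lambda)\Lambda\bar y+4m\int h_\eta y_\theta\\&=\kappa+q\cdot v-b-4m\int h_\eta(y_\eta-y_\theta).\end{aligned}$$
By Lemma 1(b), this is at most $\kappa+F_A^\eta(v)-4m\Delta(\eta,\theta)\le\kappa+F_A^\theta(v)$. For $\eta=\theta$, its supremum over $(q,b)$ equals $\kappa+F_A^\theta(v)$.

*Case $B\ne A$.* By the definition of a frame, there is $k\in B\setminus A$. For every rung $i$,
$$\Pr(X>\ell_i+R)\le\sum_{j>i}r_j\le2\tau r_i.$$
So the average of $X^\downarrow$ over $I_i^B$ is at most $\ell_i+R+2\tau L$. For $i=k$, this bound improves by $\Gamma$, because $X$ never lies on rung $k$ and all its lower values are at most $\ell_k-\Gamma+R$. The last term of (5) contributes at most $\lambda L$. Using (4), $\mu_k'\ge1/(2m)$ and $\tau\le\lambda$, we obtain
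$$\langle w,X\rangle\le(4m\Gamma+m)+R+3\lambda L-\frac\Gamma{2m}=4m\Gamma-2m\le\kappa+F_A^\theta(v).$$
The two cases prove (a).

Finally, (5) gives $\rho[1_E]\le t/r_{2m}+\psi(t/r_{2m})$ for $t<r_{2m}$. So (b) follows from Lemma 1(c). $\square$

There are only countably many frames, and we can combine their risk measures.

**Lemma 3.** *There is a risk measure $\rho^\star$ with the following property. For every frame, there are $\tau,\Gamma,L,Y_\theta$ as in Lemma 2 and constants $H\ge0$ and $\kappa^\star$ such that every $(\theta,A,v)$-ladder $X$ of depth $H$ satisfies $\rho^\star[X]=\kappa^\star+F_A^\theta(v)$.*

*Proof.* Enumerate the frames by $j=1,2,\dots$, and let $m_j,L_j,\kappa_j$ be their constants. Put $\rho_0=\mathsf E$. By Lemma 2(b), we can successively choose $\tau_j$ so small that $\rho_l[1_E]\le1/2$ whenever $l<j$ and $\Pr(E)\le2\tau_j$. Let $\rho_j$ be the risk measure of Lemma 2 for frame $j$ and $\tau_j$. Define
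$$B_0=B_1=0,\qquad B_{j+1}=B_j+L_j+2m_j,\qquad\rho^\star[X]\equiv\sup_{j\ge0}\{\rho_j[X]-B_j\}.\tag{6}$$
This is a risk measure, and it lies between the mean and the essential supremum.

Let $X$ be a ladder for frame $j$ of depth $H=L_j+2B_j+4m_j$. The $j$th term of the supremum equals $\kappa_j-B_j+F_A^\theta(v)$, which is at least $-B_j-2m_j$. No other term is larger:

- For $l>j$, the $l$th term is at most $L_j-B_{j+1}=-B_j-2m_j$.
- For $l<j$, we have $X\le-H+(L_j+H)1_E$ with $E=\bigcup_kE_k$ and $\Pr(E)\le2\tau_j$. So the $l$th term is at most $(L_j-H)/2=-B_j-2m_j$.

The lemma follows with $\kappa^\star=\kappa_j-B_j$. $\square$

*Proof of Theorem 1.* We establish (3) for an arbitrary $\bar v$. Take an integer $m\ge\max\{2,d^2,1/\delta,2\bar v+1\}$, and let $\mathcal A$ consist of disjoint sets of sizes $1,\dots,d$.

Given $(s,a)$, identify its successors with the set $A\in\mathcal A$ of the same size. Choose a pattern $\theta$ with
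$$Q_A^\theta=\{(q,D_{s,a}(q)):q\in\mathcal U_{s,a},\ D_{s,a}(q)\le2\bar v+1\}.$$
Distributions with larger penalties do not affect the supremum in (1) when $\|v\|_\infty\le\bar v$. Hence $F_A^\theta(v)=\sigma_{s,a}(v)$ for these $v$.

Given $S'=k$, let
$$Z=\begin{cases}\Gamma k+Y_\theta-\kappa^\star&\text{with probability }\tau^k/p_0(k|s,a),\\-H-m-\kappa^\star&\text{otherwise.}\end{cases}$$
This is well defined because $\tau\le1/m\le\delta$. The variable $Z+\kappa^\star+v(S')$ is a $(\theta,A,v)$-ladder of depth $H$, so Lemma 3 gives (3).

Since $|V^\pi|\le N\bar c$, taking $\bar v=N\bar c$ gives $W^\pi=V^\pi$ by backward induction. The frame depends only on $N,\bar c,\delta,d$. For the last assertion, use the coherent risk measure of Lemma 2 for this frame, with $H=0$ and $\kappa^\star=\kappa$. $\square$

## 3 Risk-sensitive representations of coupled uncertainty

Theorems 4 and 5 of [19] concern a risk measure that is applied once, to a sum over all epochs. Used in this way, $\rho^\star$ also represents robust MDPs that have no Bellman equation.

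Fix the initial state. Policies in this section are deterministic and may depend on the history of states and actions. We identify policies that agree on all histories they can reach.

Let $\mathcal P$ be any nonempty set of transition models, which may also depend on the history. We assume that every transition distribution of every model has the same support as the corresponding nominal one, and that both are at least $\delta>0$ there. Let $D(\pi,P)$ be any real penalty that is bounded below. The robust objective is
$$V(\pi)\equiv\sup_{P\in\mathcal P}\Big\{\mathsf E_P^\pi\Big[\sum_{n=0}^{N-1}c(S_n,a_n)\Big]-D(\pi,P)\Big\}.\tag{7}$$
This allows parameters that are shared among states or held fixed over time, as well as joint budgets. Since $D$ may depend on $\pi$, it also allows accumulated penalties and uncertain costs that are coupled with the transitions.

**Theorem 3.** *For every such robust MDP and every $\bar c$, there is a bounded noise such that, under the nominal transition probabilities,*
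$$\rho^\star\Big[\sum_{n=0}^{N-1}\big(c(S_n,a_n)+Z_n\big)\Big]=V(\pi)$$
*for all policies $\pi$ and all costs with $|c|\le\bar c$. Allowing deterministic policies to observe past noise does not change the minimum of the left side.*

*Proof.* Assign distinct powers of two, $k(e)$, to the transitions $e=(s,a,s')$ of positive nominal probability. A path $\omega$ uses each transition at most once, so $k(\omega)\equiv\sum_{e\in\omega}k(e)$ identifies it. Let $A_\pi$ be the set of values $k(\omega)$ over the paths that are possible under $\pi$.

The nominal probability of a path is the same under every policy that allows it, and these probabilities sum to one over $A_\pi$. Therefore $A_\pi\subseteq A_{\pi'}$ implies $A_\pi=A_{\pi'}$, and hence $\pi=\pi'$. So the sets $A_\pi$ form a frame for every sufficiently large $m$. There are finitely many policies, so we may also require
$$m\ge\delta^{-N},\qquad m\ge\big|\inf_PD(\pi,P)\big|+2N\bar c+1\quad\text{for all }\pi.$$

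Let $Q^\theta_{A_\pi}$ consist of the pairs $(q,D(\pi,P))$, where $q$ is the distribution of $k(\omega)$ under $\pi$ and $P$, and $P$ ranges over the models whose penalty is within $2N\bar c+1$ of its infimum. This defines a pattern $\theta$ that does not depend on $c$. If $v_{k(\omega)}$ is the sum of $c$ along $\omega$, then $F^\theta_{A_\pi}(v)=V(\pi)$.

Take the constants of Lemma 3. When transition $e$ occurs, mark it with probability $\tau^{k(e)}/p_0(s'|s,a)$. A marked transition has noise $\Gamma k(e)$, plus an independent copy of $Y_\theta$ if it belongs to the last epoch. An unmarked transition has noise $-(H+N\bar c+\Gamma m+L)$.

Under $\pi$, the event that a possible path $\omega$ occurs with all its transitions marked has probability
$$\prod_{e\in\omega}\tau^{k(e)}=\tau^{k(\omega)}.$$
On this event, the cumulative cost is $v_{k(\omega)}+\Gamma k(\omega)+Y_\theta$. If some transition is unmarked, the cumulative cost is at most $-H$. It is therefore a $(\theta,A_\pi,v)$-ladder of depth $H$, and its risk is $\kappa^\star+V(\pi)$. Subtracting $\kappa^\star$ from the noise of the first epoch proves the identity.

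Now let a deterministic policy observe past noise. As long as all transitions have been marked, the noise seen before each decision is a function of the history of states and actions. On these histories, the policy thus coincides with some $\pi$ that ignores the noise. Its cumulative cost is again a $(\theta,A_\pi,v)$-ladder shifted by $-\kappa^\star$, so its risk is $V(\pi)$. $\square$

## 4 Limits of risk-sensitive representations

Call a risk measure *$d$-universal* if (3) can be achieved with bounded noise for every $\bar v$ and every regular choice of $p_0$, $\mathcal U$ and $D$ with at most $d$ successors. The proof of Theorem 1 shows that $\rho^\star$ is $d$-universal for every $d$.

We will use the convex form of Kusuoka's representation [13], given in [6, Section 4.5] and [11]. It states that every risk measure can be written as
$$\rho[X]=\sup_w\{\langle w,X\rangle-\beta(w)\},\tag{8}$$
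where $w$ ranges over spectra and $\beta(w)\in[0,\infty]$. If $|X|\le M$ and $g(t)=\int_0^tw$, then
$$\langle w,X\rangle=-M+\int_{-M}^Mg(\Pr(X>x))\,dx.\tag{9}$$

We first show that several natural strengthenings of Theorem 1 are false. Part (b) resembles the obstruction to representing all regularizers by random utilities [8].

**Proposition 2.** *In (a) and (b), let $p_0$ be uniform on three states, let $\mathcal U=\{p_0+x(1,1,-2):|x|\le1/12\}$, and let $D=0$.*

*(a) For any risk measure and $\bar v>0$, a noise satisfying (3) has $\|Z\|_\infty\ge\bar v/8$ and is not independent of $S'$.*

*(b) No spectral risk measure satisfies (3) with $\bar v>0$.*

*(c) No coherent risk measure is $2$-universal.*

*(d) No risk measure satisfies (3) with $\bar v>0$ for the nonregular model $\sigma(v)=\max\{v_1,(v_2+v_3)/2\}$.*

*Proof.* (a) Here $\sigma(v)=p_0\cdot v+|v_1+v_2-2v_3|/12$. The vectors $\bar v(1,-1,0)$ and $\bar v(1,0,-1)$ give $v(S')$ the same distribution, while their values under $\sigma$ differ by $\bar v/4$. Adding $Z$ changes each risk by at most $\|Z\|_\infty$. Adding an independent $Z$ keeps the two distributions equal.

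(b) Put $G_j(x)=\Pr(Z>x,S'=j)$. The integrand in (9) is $g(\sum_jG_j(x-v_j))$. A concave function of a sum of nondecreasing functions of separate coordinates is submodular, so $\langle w,Z+v(S')\rangle$ is submodular in $v$. But $\sigma$ is positively homogeneous and
$$\sigma(1,1,0)+\sigma(-1,-1,0)=\tfrac13>0=\sigma(1,-1,0)+\sigma(-1,1,0).$$

(c) Take $p_0=(t,1-t)$ and $\mathcal U=\{(1-\varepsilon,\varepsilon)\}$. With $E=\{S'=1\}$, subadditivity gives $1-\varepsilon=\rho[Z+1_E]-\rho[Z]\le\rho[1_E]$. So $\rho[1_E]=1$ for every event of positive probability. By monotonicity and coherence, $\rho$ is the essential supremum. The left side of (3) is then $\max_j(t_j+v_j)$, where $t_j$ is the essential supremum of $Z$ given $S'=j$. This differs from $(1-\varepsilon)v_1+\varepsilon v_2$.

(d) Since $\sigma$ depends on every coordinate, all three states have positive nominal probability. Define $t_j$ as in (c), and suppose that $j$ alone maximizes $t_j+v_j$. For $X=Z+v(S')$, some event $E=\{X>x\}$ of positive probability is contained in $\{S'=j\}$. Since $g(t)\ge t$ for every spectrum, (8) gives $\rho[X+\varepsilon1_E]\ge\rho[X]+\varepsilon\Pr(E)$. Hence $\sigma$ must strictly increase when $v_j$ increases.

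If $t_2$ is maximal, this fails at $v=\varepsilon(0,1,-2)$. The case of maximal $t_3$ is symmetric. Otherwise $t_1$ is the unique maximum, and it fails at $v=\varepsilon(0,1,1)$ for small $\varepsilon$. $\square$

Lemma 1 gives substantial weight to extremely rare events. To see that this is unavoidable, define
$$\omega_\rho(M,t)\equiv\sup\{\rho[X+1_E]-\rho[X]:|X|\le M,\ \Pr(E)\le t\}.$$
Say that $\rho$ has *tail exponent* $\nu>0$ if, for each fixed $M$, we have $\omega_\rho(M,t)=O((\ln\ln(1/t))^{-\nu})$ as $t\to0$. The conditional tail expectation and the entropic risk measure have $\omega_\rho(M,t)=O(t)$, so they have every tail exponent.

**Theorem 4.** *Let $d\ge4$. A $d$-universal risk measure with tail exponent $\nu$ exists if $\nu<2/(d-1)$ and does not exist if $\nu>2/(d-1)$.*

The reason for the second statement is that a risk measure that gives little weight to rare events distinguishes fewer noises than there are convex functions. Comparing entropies in this way follows the approach of Vitushkin and Kolmogorov to superpositions of functions [12].

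*Proof of Theorem 4.* For existence, use in (6) only the frames whose sets have at most $d$ elements. The proof of Theorem 1 shows that the resulting risk measure is $d$-universal. For variables bounded by $M+1$, only the finitely many terms with $B_j\le2(M+1)$ matter. By subadditivity, $\omega_\rho(M,t)$ is at most the largest of their values $\rho_j[1_E]$ with $\Pr(E)=t$. Lemma 2(b) gives the rate.

For nonexistence, suppose that $\rho$ is $d$-universal with tail exponent $\nu>2/(d-1)$. Since $d\ge4$, we may decrease $\nu$ so that also $\nu<1$. Let $p_0$ be uniform on $d$ states. For an integer $M\ge1$, let $\mathcal R_M$ be the set of functions $v\mapsto\rho[Z+v(S')]$ on $[-1,1]^d$ with $|Z|\le M$. We bound the entropy of $\mathcal R_M$. Implied constants may depend on $\rho,\nu,d,M$.

*Step 1: signatures.* Let $\varepsilon=2^{-\bar n}\le1/8$. For $1\le n\le\bar n$, choose $s_n\in(0,1/3)$ with
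$$\omega_\rho(M+1,s_n)\le2^{-n-1},\qquad\ln\ln(1/s_n)=O(2^{n/\nu}).$$
Put $G_j(x)=\Pr(Z>x,S'=j)$. The *signature* of $Z$ is the list of integers
$$\big\lfloor\log_{1+\varepsilon}\max\{G_j(x),\varepsilon s_n/d\}\big\rfloor,\qquad1\le j\le d,\quad1\le n\le\bar n,\quad x\in\varepsilon2^n\mathbb Z.$$
Only the entries with $|x|\le M$ depend on $Z$. The logarithm of the number of signatures is therefore
$$O\Big(\sum_{n=1}^{\bar n}\frac{\ln(1/\varepsilon)+2^{n/\nu}}{\varepsilon2^n}\Big)=O(\varepsilon^{-1/\nu}).\tag{10}$$

*Step 2: equal signatures give close functions.* Let $Z$ and $\tilde Z$ have the same signature. Fix $v\in[-1,1]^d$, and let $G$ and $\tilde G$ be the survival functions of $X=Z+v(S')$ and $\tilde X=\tilde Z+v(S')$. Rounding each $x-v_j$ down to the grid $\varepsilon2^n\mathbb Z$ and summing over $j$ gives
$$\tilde G(x)\le(1+\varepsilon)\big(G(x-\varepsilon2^n)+\varepsilon s_n\big).$$
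Consequently,
$$\tilde G(x)>s_n\quad\Longrightarrow\quad G(x-\varepsilon2^n)\ge(1-2\varepsilon)\tilde G(x).\tag{11}$$

Choose $w$ that attains (8) for $\tilde X$ within $\varepsilon/2$, and let $g(t)=\int_0^tw$. Apply (8) with this $w$ to $\tilde X^\downarrow(U)+1_{\{U<s_n\}}$, where $U$ is uniform. This shows that
$$g(s_n)\le\omega_\rho(M+1,s_n)+\varepsilon/2\le2^{-n}.$$

For $y>0$, let $\varphi(y)$ be the length of $\{x\ge-M-1:g(G(x))>y\}$, and define $\tilde\varphi$ from $\tilde G$ in the same way. Both are at most $2M+2$. If $2^{-n}<y\le2^{1-n}$ and $g(\tilde G(x))>y$, then $\tilde G(x)>s_n$. By (11) and the concavity of $g$, we then have $g(G(x-\varepsilon2^n))>(1-2\varepsilon)y$. Hence
$$\tilde\varphi(y)\le\varphi((1-2\varepsilon)y)+\varepsilon2^n.$$
Integrating over these ranges of $y$ and over $(0,\varepsilon]$ yields
$$\int_0^1\tilde\varphi\le\frac1{1-2\varepsilon}\int_0^1\varphi+\varepsilon\bar n+(2M+2)\varepsilon.$$
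By (9), $\langle w,\tilde X\rangle\le\langle w,X\rangle+O(\varepsilon\ln(1/\varepsilon))$. The choice of $w$, and then the same argument with $X$ and $\tilde X$ exchanged, give
$$|\rho[\tilde X]-\rho[X]|=O(\varepsilon\ln(1/\varepsilon))$$
uniformly in $v$. Together with (10), this shows that $\mathcal R_M$ has entropy $O(r^{-k})$ for every $k>1/\nu$.

*Step 3: comparison with convex functions.* Let $\mathcal F$ consist of the functions
$$v\mapsto p_0\cdot v+\frac1{2d^2}f(v_1-v_d,\dots,v_{d-1}-v_d),\qquad v\in[-1,1]^d,$$
where $f$ is convex and $1$-Lipschitz in the $\ell_1$ norm on $[-2,2]^{d-1}$, with $f(0)=0$. Each such $f$ is a supremum of affine functions with slopes in $[-1,1]^{d-1}$. So each member of $\mathcal F$ has the form of $\sigma$ in (1), with all $q_j\ge1/(2d)$. Universality now gives $\mathcal F\subseteq\bigcup_M\mathcal R_M$.

The set $\mathcal F$ is compact and convex. By Baire's theorem, the closure of some $\mathcal R_M$ contains a nonempty relatively open subset of $\mathcal F$. It therefore contains $(1-t)F_0+t\mathcal F$ for some $F_0\in\mathcal F$ and $t>0$. So $\mathcal F$ also has entropy $O(r^{-k})$ for every $k>1/\nu$.

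On the other hand, Bronshtein's theorem, applied on the slice $v_d=0$, shows that the entropy of $\mathcal F$ is at least of order $r^{-(d-1)/2}$. Thus $(d-1)/2\le1/\nu$, a contradiction. $\square$

## 5 Conclusion

The equivalences of [19] extend to arbitrary uncertainty sets and penalties while keeping the risk measure law-invariant, and one risk measure suffices for all of them. For regular uncertainty, whether rectangular or coupled, the values of all deterministic policies are preserved. For arbitrary rectangular uncertainty, the optimal actions are preserved after a slight rescaling of the costs. Over a bounded range of costs, distrust of the model can thus be reproduced by one fixed aversion to risk facing suitable random costs.

These are representation theorems. They do not provide faster algorithms, and Theorem 4 shows that any universal risk measure must react strongly to very rare events. We have not determined what happens at the exponent $\nu=2/(d-1)$ or found the critical exponent for $d\le3$. It is also open whether Theorem 3 has a counterpart for randomized policies, which can outperform deterministic ones under coupled uncertainty [21].
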